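# BALSA: ADMM Beats the √κ Barrier on Randomly Perturbed Hessians with Regular Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot pruning methods such as ALPS apply ADMM to quadratic objectives whose Hessians have a large condition number $\kappa$. Even for convex problems, the worst-case iteration count is of order $\sqrt\kappa$. We show that a small random perturbation removes this barrier when the spectrum has no sharp drop.

Let $H_0\succ0$ be an $n\times n$ matrix whose eigenvalues fall by at most a factor of two over any $n/\alpha$ consecutive indices. Let $H=(I+\delta G)^\top H_0(I+\delta G)$, where $G$ is a normalized Gaussian matrix. This changes $\kappa$ only by a constant factor. We introduce BALSA, a restarted ADMM whose penalty balances primal and dual movement. With high probability, it minimizes the quadratic plus any coordinatewise separable convex function to accuracy $\varepsilon$ in $\exp(O(\sqrt{\alpha\log(1/\delta)}))\log(1/\varepsilon)$ iterations. For log-uniform spectra and fixed $\delta$, this is $\kappa^{o(1)}\log(1/\varepsilon)$.

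For an arbitrary convex function, the count is $\tilde O(\alpha\delta^{-2}\log(\kappa/\varepsilon))$, provided that $n$ is large and the primal-dual solution is fixed before the perturbation. For refitting weights on a given support, a Krylov variant needs $\delta^{-2}\mathrm{polylog}(\kappa/\varepsilon)$ iterations. When $n\ge100\log_2\kappa$, this last bound holds for every spectrum and all supports simultaneously, apart from 1% of the support sizes.

## 1 Introduction

Large language models are commonly pruned one layer at a time, by minimizing a quadratic reconstruction error under a sparsity constraint. All output columns of a layer share one Hessian $H$, but each column has its own support. For a square layer of width $n$, computing the optimal weights on these supports by elimination takes $O(n^4)$ operations. SparseGPT [Frantar and Alistarh, 2023] avoids this cost by updating the weights only partially.

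ALPS [Meng et al., 2024] is instead built on operator splitting (ADMM). It diagonalizes $H$ once, so that $(H+\rho I)^{-1}$ can be applied to all columns for any penalty $\rho$, and it varies $\rho$ during the run. Its convergence theorem shows that the iterates settle, but does not bound the time needed to reach optimal weights. For that task ALPS switches to preconditioned conjugate gradients.

The standard guarantees for ADMM and for conjugate gradients both grow like $\sqrt\kappa$. Thus worst-case theory gives no credit for the eigendecomposition or for the adaptive penalty. It cannot do so: on some instances every penalty schedule needs $\Omega(\sqrt\kappa)$ iterations (Proposition 1).

In this paper we show that the two ingredients together give a superpolynomial improvement once the Hessian is slightly generic. We use a smoothed model in which the input channels are mixed by a random matrix close to the identity. We propose BALSA (**BAL**anced **S**plitting **A**lgorithm) and bound its running time through a parameter $\alpha$ that measures the steepest drop in the spectrum. Eigenvalues spread evenly on a logarithmic scale have $\alpha=O(\log\kappa)$.

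**Contributions.** Our results concern convex problems, such as weight refitting, Lasso and box-constrained least squares, in exact arithmetic.

1. We show that BALSA converges linearly under a weak error bound. The residual needs to control only the *smaller* of the primal and dual errors (Theorem 1). This result is deterministic.

2. We prove this error bound for perturbed Hessians with regular spectra (Theorem 2). For $\alpha=O(\log\kappa)$ and a fixed perturbation size, its constant is $\kappa^{o(1)}$ for all separable convex regularizers at once. For any convex regularizer whose solution is fixed in advance, it is $O(\log\kappa)$ in high dimension.

3. For weight refitting, we need regularity only at the index equal to the support size (Theorem 3). This covers power-law spectra, and every spectrum at most sparsity levels. For a fixed perturbation size, a square layer is then refitted in $O(n^3\,\mathrm{polylog}(\kappa/\varepsilon))$ operations, however the supports were chosen.

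## 2 Related Work

**Rates for ADMM.** Linear convergence goes back to Lions and Mercier [1979]. Nishihara et al. [2015] and Giselsson and Boyd [2017] give sharp rates of order $\sqrt\kappa$, and Woodworth and Srebro [2016] prove lower bounds of this order for proximal oracles. Logarithmic dependence on $\kappa$ is classical for two *commuting* linear operators [Peaceman and Rachford, 1955]. For quadratic problems, Zhang and White [2018] accelerate ADMM by GMRES and obtain order $\kappa^{1/4}$ under additional assumptions. Section 3.3 follows their idea of applying a Krylov method to the ADMM equation.

**Adaptive penalties.** Residual balancing is due to He et al. [2000], and Zhang et al. [2026] learn a scaling online. Balancing the primal and dual displacements between restarts is the primal-weight heuristic of Applegate et al. [2021]. Our rule is a self-consistent version of that heuristic, combined with anchoring [Halpern, 1967]. Existing restart analyses, such as Applegate et al. [2023], use error bounds that control both errors.

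**Random instances.** Smoothed analysis was introduced by Spielman and Teng [2004]. Anagnostides and Sandholm [2024] apply it to first-order methods, with bounds polynomial in the dimension. For fully random eigenvectors and $n\to\infty$, state evolution describes vector approximate message passing, a relative of ADMM known for tolerating poor conditioning [Rangan et al., 2019; Gerbelot et al., 2020]. Our bounds hold in finite dimension and near an arbitrary eigenbasis. We apply Gordon's inequality to both the primal and the dual problem, an idea used by Stojnic [2013] and Thrampoulidis et al. [2015].

**Weight refitting.** Boža [2024] uses fixed-penalty ADMM on a given support. Dereziński et al. [2025] accelerate single linear systems with outlying eigenvalues, at a cost that grows with the number of outliers. To our knowledge, no earlier smoothed analysis gives a dimension-free ADMM iteration count that is subpolynomial in $\kappa$.

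## 3 BALSA: Operator splitting with a balanced penalty

### 3.1 Problem formulation

Let $\widehat w\in\mathbb R^n$ be one column of dense weights, and let $g$ be closed, proper and convex. We consider

$$\min_{x\in\mathbb R^n}\ \tfrac12(x-\widehat w)^\top H(x-\widehat w)+g(x),\qquad \mu I\preceq H\preceq LI,\quad \kappa=L/\mu\ge4. \tag{1}$$

We call $g$ *separable* if $g(x)=\sum_i g_i(x_i)$. Refitting on a support $S$ is the case where $g$ is the indicator of the vectors supported on $S$.

A pair $u=(x,y)$ is *admissible* if $y\in\partial g(x)$. The solution $u^*=(x^*,y^*)$ is the admissible pair with $H(x^*-\widehat w)+y^*=0$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$, and all implied constants, denote positive absolute constants.

**The smoothed model.** Fix $H_0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and fix $0<\delta\le1/12$. Let $G$ have independent $N(0,1/n)$ entries, and set

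$$H=B^\top H_0B,\qquad B=I+\delta G. \tag{2}$$

If $H_0=X^\top X$, this replaces the activations $X$ by $XB$. With probability at least $1-e^{-n/2}$ we have $\|G\|\le3$. The singular values of $B$ then lie in $[3/4,5/4]$, so each eigenvalue changes by less than a factor of two. In this model we take $\mu=\lambda_n/2$ and $L=2\lambda_1$. The perturbation is a model of the input: the algorithm receives $H$, and is not given $H_0$ or $G$.

**Regular spectra.** Put $\lambda_i=\lambda_1$ for $i<1$ and $\lambda_i=\lambda_n$ for $i>n$. Let $\Delta\in\{1,\dots,n\}$ and $\alpha=n/\Delta$. We say that $H_0$ is

- *$\alpha$-regular* if $\lambda_i\le2\lambda_{i+\Delta}$ for all $i$;
- *$\alpha$-regular at $k$* if $\lambda_{k-\Delta}\le4\lambda_{k+\Delta}$.

For example, a log-uniform (geometric) spectrum is $O(\log\kappa)$-regular when $n\ge1+\log_2\kappa$.

### 3.2 Operator splitting for convex problems

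For an admissible pair and a penalty $\rho>0$, define

$$z=x+y/\rho,\qquad R_\rho(u)=(H+\rho I)^{-1}\big(H(x-\widehat w)+y\big).$$

The pair is recovered from $z$ by $x=\operatorname{prox}_{g/\rho}(z)$ and $y=\rho(z-x)$. One ADMM iteration maps $z$ to $z-R_\rho(u)$. We add a small pull toward a starting pair $u_0=(x_0,y_0)$:

$$\begin{aligned}
w&\leftarrow(H+\rho I)^{-1}(H\widehat w-y+\rho x),\\
z&\leftarrow(1-\beta)(w+y/\rho)+\beta(x_0+y_0/\rho),\\
x&\leftarrow\operatorname{prox}_{g/\rho}(z),\qquad y\leftarrow\rho(z-x).
\end{aligned}\tag{3}$$

**$\rho$ update scheme.** We measure pairs in a primal norm and a dual norm,

$$|u|_P=\max\{|x|,|y|/L\},\qquad |u|_D=\max\{|y|,\mu|x|\}.$$

They satisfy $\mu|u|_P\le|u|_D\le L|u|_P$. Each stage searches for a penalty that matches the ratio of dual to primal movement which that same penalty produces.

> **Algorithm 1 (BALSA).** Input: an admissible pair $u_0$, bounds $\mu,L$, a weight $\beta$, and a number of stages $J$. Each stage does the following.
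>
> 1. Set $[\rho_-,\rho_+]=[\mu,L]$.
> 2. Set $\rho=\sqrt{\rho_-\rho_+}$. Run $\lceil\beta^{-1}\log\beta^{-1}\rceil$ iterations of (3) from $u_0$ to obtain $u_1$. If $u_1=u_0$, return it.
> 3. Compute $\omega=|u_1-u_0|_D/|u_1-u_0|_P$.
> 4. If $\omega>2\rho$, set $\rho_-=\rho$ and go to step 2. If $\omega<\rho/2$, set $\rho_+=\rho$ and go to step 2.
> 5. Accept the trial and replace $u_0$ by $u_1$.

The rate of Algorithm 1 is governed by the constant $\chi$ in the inequality

$$\min\big\{|x-x^*|,\ |y-y^*|/\rho\big\}\ \le\ \chi\,|R_\rho(u)|. \tag{4}$$

The usual error bound has a maximum in place of this minimum. Condition (4) allows a nearly flat primal direction or a nearly flat dual direction. It only excludes having both at the same scale.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1/2]$ and $\chi\ge1$, and let $E_0$ be the initial error in the norm $|\cdot|_P$. Suppose that (4) holds for all $\rho\in[\mu,L]$ and all admissible $u$ with*

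$$\varepsilon\kappa^{-1/2}E_0\le|u-u^*|_P\le2\kappa^{3/2}E_0. \tag{5}$$

*Then Algorithm 1, with $\beta=c_0/\chi$ and $J=\lceil\log_2(\kappa/\varepsilon^2)\rceil$, returns a pair $u$ with $|u-u^*|_P\le\varepsilon E_0$. The total number of iterations of (3) is*

$$O\big(\chi\log(2\chi)\cdot\log\log\kappa\cdot\log(\kappa/\varepsilon)\big).$$

The proof is in Appendix A. Inequality (4) always holds with $\chi=5\sqrt\kappa$ (see Lemma 4), so BALSA matches the worst-case rate up to logarithms. Our main theorem, proved in Appendix B, shows that $\chi$ is far smaller in the smoothed model.

**Theorem 2.** *Let $H_0$ be $\alpha$-regular, let $H$ be given by (2), and let $\varepsilon\in(0,1/2]$.*

*(a) With probability at least $1-2e^{-n/2}$, inequality (4) holds with*

$$\chi=\exp\big(C\sqrt{\alpha\log(1/\delta)}\big)$$

*simultaneously for all separable $g$, all $\widehat w$, all admissible $u$ and all $\rho>0$. On this event, BALSA reduces the error of every such problem by the factor $\varepsilon$ in*

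$$\exp\big(O(\sqrt{\alpha\log(1/\delta)})\big)\log(1/\varepsilon)$$

*iterations.*

*(b) Before $G$ is drawn, fix any closed proper convex $g$, an admissible pair $u^*$ and an admissible initial pair. Set $\widehat w=x^*+H^{-1}y^*$, so that $u^*$ solves (1). With probability at least*

$$1-C\log^2(\kappa/\varepsilon)\,e^{-c\delta^2n/\alpha^2},$$

*the hypothesis of Theorem 1 holds with $\chi=C\alpha/\delta^2$. On this event, BALSA reduces the error by the factor $\varepsilon$ in*

$$O\big(\alpha\delta^{-2}\log^2(\alpha/\delta)\log(\kappa/\varepsilon)\big)$$

*iterations.*

In part (a), the regularizer and the weights may be chosen after $H$ is seen. Part (b) allows nonseparable functions, such as group norms and the nuclear norm. Its restriction is that the Hessian is perturbed while the solution is held fixed.

**Computational cost.** As in ALPS, one eigendecomposition of $H$ serves every penalty. An iteration over $N_{out}$ columns takes two matrix products, costing $O(n^2N_{out})$, and one proximal step per column. The columns may use different penalties, since these enter only through an entrywise division in the eigenbasis.

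### 3.3 Refining weights on a given support

Let $S$ be a support of size $k\ge1$, with complement $T$ and coordinate projections $P_S,P_T$. Admissible pairs now have $x$ supported on $S$ and $y$ supported on $T$. Put $K=H(H+\rho I)^{-1}$ and $v=x-y/\rho$. The equation $R_\rho(u)=0$ becomes the symmetric system

$$(K-P_T)\,v=K\widehat w,\qquad x=P_Sv. \tag{6}$$

> **Algorithm 2.** Let $\rho$ be the $k$-th largest eigenvalue of $H$. Run MINRES [Paige and Saunders, 1975] on (6) from $v=0$, and return $P_Sv$.

An iteration has the same order of cost as an ADMM iteration, and vectorizes over columns in the same way.

**Theorem 3.** *Let $H_0\succ0$ be arbitrary and let $H$ be given by (2). With probability at least $1-2e^{-n/2}$, the following holds simultaneously for all $\widehat w$, $\alpha$ and $S$ such that $H_0$ is $\alpha$-regular at $|S|$. For every $\varepsilon\in(0,1/2]$, Algorithm 2 reaches $|x-x^*|\le\varepsilon|\widehat w|$ within*

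$$O\big(\alpha^2\delta^{-2}\,(\alpha^2\log\kappa+\log(1/\varepsilon))\big)$$

*iterations.*

The proof is in Appendix C. The theorem covers supports that depend on $H$, including those produced by ALPS and $N{:}M$ supports.

**Power laws.** Let $\lambda_i=i^{-a}$ with $a\ge1$, and let $k\ge2a$. Regularity at $k$ holds with $\Delta=\lfloor k/(2a)\rfloor$. For fixed $a$, $\delta$ and density $k/n$, the iteration count is therefore logarithmic in $n/\varepsilon$, although $\kappa$ is of order $n^a$.

**Arbitrary spectra.** Telescoping gives

$$\sum_{k=1}^n\log_2(\lambda_{k-\Delta}/\lambda_{k+\Delta})\le2\Delta\log_2\kappa.$$

Hence regularity fails for at most $\Delta\log_2\kappa$ values of $k$. If $n\ge100\log_2\kappa$, take $\Delta=\lfloor n/(100\log_2\kappa)\rfloor$. For at least 99% of the support sizes, the count is then $O(\delta^{-2}(\log^5\kappa+\log^2\kappa\,\log(1/\varepsilon)))$.

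## 4 The Role of the Assumptions

The next result shows that Theorem 2 needs both the perturbation and regularity. Its first part adapts the usual chain construction for oracle lower bounds [Woodworth and Srebro, 2016].

A *span method* starts from $\widehat w$ and forms new vectors by taking linear combinations, applying $P_S$, or applying any function of $H$. Examples are Algorithm 2, and ADMM started from zero with any sequence of penalties.

**Proposition 1.** *Fix $\kappa_0\ge16$.*

*(a) For all large $n$, there is an unperturbed refitting problem with condition number $\kappa_0$ and an $O(\log\kappa_0)$-regular spectrum on which the following holds. Every span method must apply at least $\lfloor\sqrt{\kappa_0}/4\rfloor$ functions of $H$ to find a feasible point with objective below three times the optimum.*

*(b) For even $n$, there is a refitting problem whose $H_0$ has only the eigenvalues $1$ and $\kappa_0$, for which the following holds under (2). With probability tending to one as $n\to\infty$, inequality (4) requires $\chi\ge c\sqrt{\kappa_0}$.*

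*Proof.* (a) Let $m=\lfloor\sqrt{\kappa_0}/4\rfloor$. On $\mathbb R^{2m}$, let $\widehat w$ be the first basis vector and set

$$v^\top Hv=|v|^2+\tfrac{\kappa_0-1}{2}\sum_{j=1}^m(v_{2j-1}-v_{2j})^2 .$$

Constrain $x$ to the subspace where $x_1=0$ and $x_{2j}=x_{2j+1}$ for $j<m$. This is a support constraint in a suitable orthonormal basis.

The feasible choice $v=x-\widehat w=-\mathbf 1$ gives $v^\top Hv=2m$. After $t$ applications of functions of $H$, all vectors vanish beyond coordinate $2t+1$. So for $t<m$, a feasible output has $v_1=-1$ and $v_{2m}=0$. Cauchy–Schwarz gives $v^\top Hv\ge(\kappa_0-1)/(2m)\ge6m$. To make the spectrum regular, append a large unconstrained diagonal block with geometric spectrum from $1$ to $\kappa_0$.

(b) Let $|S|=|T|=n/2$ and $\widehat w=0$. Let $H_0$ be diagonal, equal to $1$ on $S$ and $\kappa_0$ on $T$. The least singular value of the square Gaussian matrix $G_{TS}$ tends to zero in probability. Its singular vectors give unit vectors $x$ on $S$ and $e$ on $T$ with $|P_TBx|=o(1)$ and $|P_SB^\top e|=o(1)$.

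Take $\rho=\sqrt{\kappa_0}$ and $y=\rho P_TB^\top e$. Then $(x,y)$ is admissible and $|y|/\rho\ge1/2$. Also $|Hx|=O(1)$ and $|H^{-1}y|=O(\rho/\kappa_0)$. Hence $|R_\rho(x,y)|=O(\kappa_0^{-1/2})$. ∎

## 5 Conclusion

For perturbed Hessians with regular spectra, ADMM with a balanced penalty is governed by the steepest drop in the spectrum. For log-uniform spectra this replaces $\sqrt\kappa$ by a subpolynomial bound, and by a polylogarithmic one in the settings of Theorems 2(b) and 3.

We have not optimized constants or run experiments, and we do not address the nonconvex choice of the support. It remains open whether Theorem 2(b) holds when $\widehat w$, instead of the solution, is fixed in advance.

## References

- I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. *NeurIPS*, 2024.
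- D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.
- D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
- V. Boža. Fast and effective weight update for pruned large language models. *TMLR*, 2024.
- M. Dereziński, D. LeJeune, D. Needell, and E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. *JMLR*, 2025.
- E. Frantar and D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. *ICML*, 2023.
- C. Gerbelot, A. Abbara, and F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. *COLT*, 2020.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.
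- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- B. He, H. Yang, and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.*, 2000.
- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- X. Meng, K. Behdin, H. Wang, and R. Mazumder. ALPS: Improved optimization for highly sparse one-shot pruning for large language models. arXiv:2406.07831, 2024.
- R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. Jordan. A general analysis of the convergence of ADMM. *ICML*, 2015.
- C. Paige and M. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 1975.
- D. Peaceman and H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 1955.
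- S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 2002.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- M. Stojnic. Regularly random duality. arXiv preprint, 2013.
- C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- R. Zhang and J. White. GMRES-accelerated ADMM for quadratic objectives. *SIAM J. Optim.*, 2018.
- W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

## Appendix A. Proof of Theorem 1

For $\rho\in[\mu,L]$, define

$$\|u\|_\rho=\max\{|x|,|y|/\rho\}=\max\{|u|_P,|u|_D/\rho\}.$$

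Let $(x,y)=u-u'$ be a difference of admissible pairs. Monotonicity of $\partial g$ gives $\langle x,y\rangle\ge0$, and hence

$$\|u-u'\|_\rho\le|z-z'|\le2\|u-u'\|_\rho. \tag{7}$$

Put $K=H(H+\rho I)^{-1}$ and $r=R_\rho(u)-R_\rho(u')=Kx+(I-K)y/\rho$. Expanding gives

$$\langle r,\ z-z'-r\rangle=(x-y/\rho)^\top K(I-K)(x-y/\rho)+\langle x,y\rangle/\rho\ \ge0 .$$

Thus, as functions of $z$, the map $R_\rho$ is monotone, and both $R_\rho$ and $I-R_\rho$ are nonexpansive.

The iteration (3) is $z\mapsto\beta z_0+(1-\beta)(z-R_\rho(z))$, so it is a $(1-\beta)$-contraction. Let $\bar z$ be its fixed point. Let $u_1$ be the output of the trial, and put $d=|z_1-z_0|$. We use three lemmas, proved in Sections A.1–A.3. Throughout, $c_0$ is sufficiently small.

**Lemma 1.** *Every trial satisfies*

$$(1-\beta)d\le|\bar z-z_0|\le2d,\qquad |z_1-\bar z|\le2\beta d,\qquad |R_\rho(u_1)|\le4\beta d,$$

$$|\bar z-z^*|^2+|\bar z-z_0|^2\le|z_0-z^*|^2,\qquad |z_1-z^*|\le|z_0-z^*|.$$

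*In particular, $u_1=u_0$ implies $u_0=u^*$.*

**Lemma 2.** *Every stage ends after $O(\log\log\kappa)$ trials.*

**Lemma 3.** *Let $\Pi(u)=|u-u^*|_P\,|u-u^*|_D$. If a trial is accepted and (4) holds at its output $u_1$, then $\Pi(u_1)\le\Pi(u_0)/2$.*

We show by induction that after $j$ stages,

$$\Pi\le LE_0^2\max\{2^{-j},\varepsilon^2/\kappa\}. \tag{8}$$

This holds for $j=0$. If it holds at the start of a stage, then $|u_0-u^*|_P\le\sqrt\kappa E_0$, because $\Pi(u)\ge\mu|u-u^*|_P^2$. By (7) and Lemma 1,

$$|u_1-u^*|_P\le|z_0-z^*|\le(1+\kappa)|u_0-u^*|_P\le2\kappa^{3/2}E_0 .$$

If $u_1$ satisfies (5), Lemma 3 halves $\Pi$. Otherwise $|u_1-u^*|_P<\varepsilon\kappa^{-1/2}E_0$, which gives $\Pi(u_1)\le LE_0^2\varepsilon^2/\kappa$. This proves (8).

At $j=J$ we obtain $|u-u^*|_P^2\le\Pi/\mu\le\varepsilon^2E_0^2$. Lemma 2 gives the iteration count. ∎

### A.1 Proof of Lemma 1

Put $\bar d=|\bar z-z_0|$ and $\vartheta=\beta/(1-\beta)$. The fixed-point equation reads

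$$R_\rho(\bar z)=\vartheta(z_0-\bar z). \tag{9}$$

The number of iterations in a trial ensures $|z_1-\bar z|\le\beta\bar d$. Hence $(1-\beta)\bar d\le d\le(1+\beta)\bar d$, and $|R_\rho(z_1)|\le(\vartheta+\beta)\bar d$. For $\beta\le1/4$, this gives the first three claims.

Since $R_\rho$ is monotone and vanishes at $z^*$, equation (9) gives $\langle z_0-\bar z,\bar z-z^*\rangle\ge0$. This is the fourth claim. Finally, the iteration maps the ball with center $z^*$ and radius $|z_0-z^*|$ into itself. ∎

### A.2 Proof of Lemma 2

Fix $u_0\ne u^*$. Let $u_1(\rho)$ be the output of a trial with penalty $\rho$, and let $\bar u(\rho)$ be the pair at its fixed point. Define

$$\phi(\rho)=|u_1(\rho)-u_0|_D/\rho-|u_1(\rho)-u_0|_P.$$

We have $\phi(\mu)\ge0\ge\phi(L)$, and the search maintains $\phi(\rho_-)\ge0\ge\phi(\rho_+)$.

Let $\rho'\in[\mu,L]$ be within a factor $1+\gamma$ of $\rho$, where $\gamma\le1$. Consider

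$$\Psi_{\rho'}(u)=R_{\rho'}(u)+\vartheta\big(x-x_0+(y-y_0)/\rho'\big).$$

This map vanishes at $\bar u(\rho')$ and is $\vartheta$-strongly monotone in $x+y/\rho'$. Note that

$$R_{\rho'}-R_\rho=(\rho-\rho')(H+\rho'I)^{-1}R_\rho.$$

Together with (7) and (9), this gives $|\Psi_{\rho'}(\bar u(\rho))|\le2\gamma\vartheta\bar d$. Strong monotonicity yields $\|\bar u(\rho)-\bar u(\rho')\|_{\rho'}\le2\gamma\bar d$. Applying Lemma 1 to both trials, we get

$$\|u_1(\rho)-u_1(\rho')\|_\rho=O(\gamma+\beta)\,d,\qquad|\phi(\rho)-\phi(\rho')|=O(\gamma+\beta)\,d .$$

Take $\gamma$ to be a small absolute constant. Once $\rho_+/\rho_-\le1+\gamma$, comparison with both endpoints gives $|\phi(\rho)|\le d/4$. By (7), the larger of the two terms in $\phi(\rho)$ is at least $d/2$. The two terms are therefore within a factor of two, and the trial is accepted. Each rejection halves $\log(\rho_+/\rho_-)$, which proves the lemma. ∎

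### A.3 Proof of Lemma 3

Write $e_i=u_i-u^*$ and $r=R_\rho(u_1)$. The components $(x,y)$ of $e_1$ satisfy $H(x-r)=-(y-\rho r)$. Since $\mu\le\rho\le L$, this identity has two consequences:

- if $|x|\le\chi|r|$, then $|y|/L\le(\chi+2)|r|$;
- if $|y|\le\chi\rho|r|$, then $\mu|x|\le(\chi+2)\rho|r|$.

So (4) and Lemma 1 give

$$\min\{|e_1|_P,\ |e_1|_D/\rho\}\le\eta d,\qquad\eta:=12c_0\ge\beta. \tag{10}$$

Acceptance and (7) give

$$d/4\le|u_1-u_0|_P\le d,\qquad d/4\le|u_1-u_0|_D/\rho\le d. \tag{11}$$

Let $s_0=10^{-3}$ and assume $\eta\le s_0$. We claim that

$$|e_0|_P\ge s_0d\qquad\text{and}\qquad|e_0|_D/\rho\ge s_0d. \tag{12}$$

Suppose that $|e_1|_D/\rho\le\eta d$. The other case of (10) is the same, with the roles of $x$ and $y/\rho$ exchanged. The second inequality in (12) follows from (11). The first is immediate if $|x_0-x^*|\ge s_0d$. Otherwise,

$$|z_0-z^*|\le|x_0-x^*|+|y_0-y_1|/\rho+|y_1-y^*|/\rho\le(1+2s_0)d .$$

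Lemma 1 then gives

$$|z_1-z^*|\le\Big(\sqrt{(1+2s_0)^2-(1-s_0)^2}+2s_0\Big)d\le d/8.$$

Hence $|e_0|_P\ge|u_1-u_0|_P-|e_1|_P\ge d/8$. This proves (12).

By (11) and (12), each of the two error norms grows by a factor of at most $1+1/s_0$. By (10) and (12), one of them is multiplied by at most $\eta/s_0$. The product of these two factors is at most $1/2$ when $c_0$ is small. ∎

## Appendix B. Proof of Theorem 2

We use three lemmas, proved in Sections B.1–B.3. The first describes what a failure of (4) looks like.

**Lemma 4.** *Suppose that (4) fails at an admissible $u$, for some $\rho>0$ and $\chi=1/\eta\ge3$. Let $(x,y)=u-u^*$, $a=|x|$ and $b=|y|$. Then $a,b>0$ and $\mu/2\le b/a\le2L$. Moreover, there are vectors $x'$ and $y'=-Hx'$ with*

$$|x'-x|\le\eta a,\qquad|y'-y|\le\eta b,\qquad0\le\langle x,y\rangle\le2\eta ab,\qquad x'^\top Hx'\le2\eta ab .$$

*This is impossible if $\chi\ge5\sqrt\kappa$.*

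Let $U_j$ contain the top $j$ orthonormal eigenvectors of $H_0$, and let $B_S$ contain the columns of $B$ indexed by $S$. For $k=|S|\ge1$ and an integer $d\ge1$, define

$$M^+_{S,d}=U_{k+d}^\top B_S\quad(\text{if }k+d\le n),\qquad M^-_{S,d}=B_S^\top U_{k-d}\quad(\text{if }d<k).$$

Each of these matrices has $d$ more rows than columns.

**Lemma 5.** *With probability at least $1-2e^{-n/2}$, we have $\|G\|\le3$, and every matrix $M^\pm_{S,d}$ has*

*(i) least singular value at least $\delta^{4n/d}$;*

*(ii) at most $400(n/d)^2$ singular values below $\delta d/(8n)$.*

The last lemma says that a perturbed problem cannot be flat in both the primal and the dual.

**Lemma 6.** *Fix $\Sigma\succ0$ with at least $n/\alpha$ eigenvalues in $[1/32,32]$. Fix a compact convex subset $\mathcal C$ of the unit ball that contains a unit vector. Define*

$$\mathsf P=\min_{x\in\mathcal C,\,|x|=1}\ \max_{|e|\le1}\Big\{\langle e,Bx\rangle-\tfrac12e^\top\Sigma^{-1}e\Big\},\qquad
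\mathsf D=\min_{|e|=1}\ \max_{x\in\mathcal C}\Big\{e^\top\Sigma^{-1}e-\langle e,Bx\rangle\Big\}.$$

*Then $\mathsf P+\mathsf D\ge c\delta^2/\alpha$ with probability at least $1-e^{-c\delta^2n/\alpha^2}$.*

Regularity implies $\log\kappa=O(\alpha)$. Both iteration counts therefore follow from Theorem 1 once we bound $\chi$.

**Part (a).** Work on the event of Lemma 5. Suppose that (4) fails for a separable $g$ with $\chi=1/\eta\ge100$, and use the notation of Lemma 4.

Separability gives $x_iy_i\ge0$ for each $i$. Let $S=\{i:|x_i|/a\ge|y_i|/b\}$, with complement $T$ and size $k$. Then

$$|P_Tx|^2/a^2+|P_Sy|^2/b^2\le\sum_i\frac{|x_iy_i|}{ab}\le2\eta. \tag{13}$$

In particular $k\ge1$. For an integer $j\ge1$, put

$$d=j\Delta,\qquad t=\delta^{4\alpha/j},\qquad\tau=2^{j/2}\sqrt\eta.$$

We show that $\tau\ge ct$.

*Case $\lambda_k\ge b/a$.* Let $m=\min\{k+d,n\}$. Regularity gives $\lambda_m\ge2^{-j}b/a$, so

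$$|U_m^\top Bx'|^2\le x'^\top Hx'/\lambda_m\le2\tau^2a^2.$$

By (13), we have $|x'-P_Sx|\le2\sqrt\eta\,a$ and $|P_Sx|\ge a/2$. Thus $|U_m^\top BP_Sx|\le C\tau a$. If $k+d\le n$, Lemma 5(i) bounds the same quantity below by $ta/2$. If $k+d>n$, it is at least $3a/8$. In either case $\tau\ge ct$.

*Case $\lambda_k<b/a$.* Let $e=H_0Bx'/b$. Then $B^\top e=-y'/b$, so $|e|\ge1/2$. Also $e^\top H_0^{-1}e\le2\eta a/b$.

Write $e=e_1+e_2$, where $e_1$ is the projection on the top $k-d$ eigenvectors of $H_0$, with $e_1=0$ if $d\ge k$. The remaining eigenvalues are at most $2^jb/a$, so $|e_2|\le\sqrt2\,\tau$. By (13), $|P_SB^\top e|\le2\sqrt\eta$. Lemma 5(i) now gives

$$t|e_1|\le|P_SB^\top e_1|\le C\tau .$$

Since $|e_1|+|e_2|\ge1/2$ and $t\le1$, we again obtain $\tau\ge ct$.

A failure of (4) therefore requires $\chi\le C\,2^j\delta^{-8\alpha/j}$. Taking $j=\lceil\sqrt{\alpha\log(1/\delta)}\,\rceil$ proves (a).

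**Part (b).** Let $\eta=1/\chi=c_1\delta^2/\alpha$ for a small absolute constant $c_1$. Suppose that $\|G\|\le3$. By Lemma 4, a failure of (4) within the range (5) has $(a,b)$ in one of $O(\log^2(\kappa/\varepsilon))$ cells $[a_0,2a_0)\times[b_0,2b_0)$. These cells do not depend on $G$, and they satisfy $\lambda_n/8\le b_0/a_0\le8\lambda_1$.

Fix a cell and put $\Sigma=(a_0/b_0)H_0$. By regularity, some $\lambda_i$ is within a factor 16 of $b_0/a_0$, and $\Delta$ consecutive eigenvalues are within a factor two of $\lambda_i$. So $\Sigma$ meets the hypothesis of Lemma 6.

Let $\mathcal A$ be the set of differences $(x,y)=u-u^*$, with $u$ admissible, such that $(|x|,|y|)$ lies in the cell and $\langle x,y\rangle\le8\eta a_0b_0$. This set does not depend on $G$. If it is empty, the cell contains no failure.

Otherwise, consider the convex function

$$\tilde g(x)=g(x^*+x)-g(x^*)-\langle y^*,x\rangle.$$

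It is nonnegative and vanishes at zero, and $y\in\partial\tilde g(x)$ for $(x,y)\in\mathcal A$. For two elements $(x,y)$ and $(\tilde x,\tilde y)$ of $\mathcal A$, the subgradient inequality gives

$$\langle\tilde x,y\rangle\le\tilde g(\tilde x)+\langle x,y\rangle\le\langle\tilde x,\tilde y\rangle+\langle x,y\rangle\le16\eta a_0b_0. \tag{14}$$

Let $\mathcal C$ be the closed convex hull of all unit vectors within distance $2\eta$ of $\tilde x/|\tilde x|$ for some $(\tilde x,\tilde y)\in\mathcal A$.

Suppose that a failure occurs in this cell, with $x,y,x',y'$ as in Lemma 4. Then $(x,y)\in\mathcal A$ and $x'/|x'|\in\mathcal C$. Therefore

$$\mathsf P\le\frac{a_0}{2b_0}\cdot\frac{x'^\top Hx'}{|x'|^2}=O(\eta).$$

Next let $e'=H_0Bx'$ and $e=e'/|e'|$. Since $B^\top e'=-y'$, we have $|e'|\ge cb_0$. By Lemma 4 and (14),

$$e^\top\Sigma^{-1}e=\frac{b_0}{a_0}\cdot\frac{x'^\top Hx'}{|e'|^2}=O(\eta),\qquad
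\max_{v\in\mathcal C}\{-\langle e,Bv\rangle\}=\max_{v\in\mathcal C}\frac{\langle y',v\rangle}{|e'|}\le C\eta.$$

Thus $\mathsf P+\mathsf D\le C\eta$. For small $c_1$, Lemma 6 shows that this has probability at most $e^{-c\delta^2n/\alpha^2}$. A union bound over the cells and the event $\|G\|>3$ proves (b). ∎

### B.1 Proof of Lemma 4

Let $r=R_\rho(u)=(H+\rho I)^{-1}(Hx+y)$. Failure of (4) means that $|r|<\eta a$ and $\rho|r|<\eta b$. Put $x'=x-r$ and $y'=y-\rho r$. Then $y'=-Hx'$, and

$$\langle x,y\rangle+x'^\top Hx'=\langle x,y\rangle-\langle x',y'\rangle=\langle r,y\rangle+\rho\langle r,x\rangle-\rho|r|^2\le2\eta ab.$$

Both terms on the left are nonnegative. The bounds on $b/a$ follow from $\mu|x'|\le|y'|\le L|x'|$ and $\eta\le1/3$. Finally,

$$x'^\top Hx'\ge\max\{\mu|x'|^2,\ |y'|^2/L\}\ge|x'||y'|/\sqrt\kappa\ge4ab/(9\sqrt\kappa).$$

This forces $\chi\le4.5\sqrt\kappa$. ∎

### B.2 Proof of Lemma 5

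Here and in Section B.3 we use two standard facts.

*Gaussian concentration.* An $\ell$-Lipschitz function of independent $N(0,\sigma^2)$ variables falls $t$ below its mean with probability at most $e^{-t^2/(2\ell^2\sigma^2)}$.

*Gordon's inequality [Gordon, 1985].* Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays. Suppose that their covariances agree when the first indices agree, and that $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EX_{ij}X_{i'j'}$ when $i\ne i'$. Then, for all real numbers $t_{ij}$,

$$\Pr\Big(\bigcap_i\bigcup_j\{Y_{ij}\ge t_{ij}\}\Big)\ge\Pr\Big(\bigcap_i\bigcup_j\{X_{ij}\ge t_{ij}\}\Big).$$

We need the following consequence. Let the matrix $\Gamma$ and the vectors $\xi,\zeta$ have independent centered Gaussian entries of equal variance. Let $x$ range over a compact subset of the unit sphere, and $e$ over a compact subset of the unit ball. For every continuous $\psi$,

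$$\mathbb E\min_x\max_e\{\langle e,\Gamma x\rangle+\psi(x,e)\}\ \ge\ \mathbb E\min_x\max_e\{\langle\xi,e\rangle+\langle\zeta,x\rangle+\psi(x,e)\}. \tag{15}$$

To see this, add one independent Gaussian scalar of the same variance to the left process. This leaves the expectation unchanged. The difference between the two covariances is then a positive multiple of $(1-\langle x,x'\rangle)(1-\langle e,e'\rangle)$. It is nonnegative and vanishes when $x=x'$. Apply Gordon's inequality on finite nets and pass to the limit.

Now let $M$ be one of the matrices $M^\pm_{S,d}$, of size $m\times j$ with $m=j+d\le n$. Its entries are independent Gaussians with variance $\delta^2/n$ and deterministic means. There are at most $2n2^n\le4^n$ such matrices.

**(i)** Put $t=\delta^{4n/d}$. For a fixed unit vector $x$, bounding the Gaussian density by its maximum gives

$$\Pr(|Mx|\le2t)\le(2t/\delta)^m(en/m)^{m/2}\le(2t/\delta)^me^{n/2}.$$

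The unit sphere has a $t/2$-net with at most $(5/t)^j$ points. If $\|M\|\le2$ and $\sigma_{\min}(M)<t$, then some net point satisfies $|Mx|\le2t$. This has probability at most $(17/\delta)^nt^d=(17\delta^3)^n\le20^{-n}$.

**(ii)** We first show that, whatever the means,

$$\mathbb E\,\sigma_{\min}(M)\ge\delta d/(4n). \tag{16}$$

Comparisons between shifted and centered Gaussian matrices go back to Śniady [2002]. We give a direct argument.

Rescale $M$ to have entries of unit variance. By rotation invariance, we may assume that its mean is a diagonal $j\times j$ matrix $\Lambda$ above $d$ zero rows. Split $\xi=(\xi_1,\xi_2)$ accordingly. Let $\gamma_i$ be the expected norm of a standard Gaussian vector in $\mathbb R^i$. By (15), for every $\theta\in[0,1]$,

$$\begin{aligned}
\mathbb E\,\sigma_{\min}&\ge\mathbb E\min_{|x|=1}\Big\{\sqrt{|\Lambda x+\xi_1|^2+|\xi_2|^2}+\langle\zeta,x\rangle\Big\}\\
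&\ge\theta\,\mathbb EV(\xi_1,\zeta)-(1-\theta)\gamma_j+\sqrt{1-\theta^2}\,\gamma_d,
\end{aligned}$$

where

$$V(\xi_1,\zeta)=\min_{|x|\le1}\max_{|e|\le1}\{e^\top\Lambda x+\langle\xi_1,e\rangle+\langle\zeta,x\rangle\}.$$

The minimax theorem gives $-V(\xi_1,\zeta)=V(-\zeta,\xi_1)$, so $\mathbb EV=0$. Optimizing over $\theta$ yields the lower bound $\sqrt{\gamma_j^2+\gamma_d^2}-\gamma_j$. Since $\gamma_j^2\le j$ and $\gamma_d^2\ge d/2$, this is at least $d/(4\sqrt n)$. Undoing the scaling proves (16).

Let $r=\lceil400(n/d)^2\rceil$. There is nothing to prove if $r>j$. Otherwise let $\Phi(M)$ be the minimum of $\|MW\|_F$ over $j\times r$ matrices $W$ with orthonormal columns. This function is 1-Lipschitz, and (16) gives $\mathbb E\Phi\ge\sqrt r\,\delta d/(4n)$. If $r$ singular values lie below $\delta d/(8n)$, then $\Phi\le\sqrt r\,\delta d/(8n)$. By concentration, this has probability at most $e^{-rd^2/(128n)}\le20^{-n}$.

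A union bound over all matrices and the event $\|G\|>3$ completes the proof. ∎

### B.3 Proof of Lemma 6

Let $\xi,\zeta$ be independent $N(0,I/n)$ vectors. For $x\in\mathcal C$ and $|e|\le1$, define

$$\mathcal L(x,e)=\langle e,x\rangle-e^\top\Sigma^{-1}e+\delta\langle\xi,e\rangle+\delta\langle\zeta,x\rangle .$$

This function is linear in $x$ and strongly concave in $e$. It has a saddle point $(\bar x,\bar e)$, with $\bar e$ unique. Let $V$ be the saddle value.

Apply (15) to $\mathsf P$ and then choose $e=\bar e$. Apply (15) to $\mathsf D$, with the roles of the two variables exchanged and the noise negated, and then choose $x=\bar x$. This gives

$$\mathbb E\,\mathsf P\ge\mathbb E\big[V+\tfrac12\bar e^\top\Sigma^{-1}\bar e\big],\qquad\mathbb E\,\mathsf D\ge-\mathbb EV .$$

Let $Q$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $[1/32,32]$, and let $m\ge n/\alpha$ be its rank. The saddle value cancels in the sum, so

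$$\mathbb E(\mathsf P+\mathsf D)\ge\tfrac1{64}\,\mathbb E|Q\bar e|^2. \tag{17}$$

It remains to show that $Q\bar e$ is not small. Optimality of $\bar e$ gives

$$\bar x+\delta\xi=(2\Sigma^{-1}+\nu I)\bar e$$

for some $\nu\ge0$, with $\nu=0$ unless $|\bar e|=1$. Taking the inner product with $\bar e$ shows that $\nu\le1+\delta|\xi|$. Hence

$$|Q(\bar x+\delta\xi)|\le66\,|Q\bar e|\qquad\text{whenever }|\xi|\le12. \tag{18}$$

Now exchange the components of the two noise vectors in the range of $Q$. That is, put

$$h=Q(\xi-\zeta),\qquad\xi'=\xi-h,\qquad\zeta'=\zeta+h.$$

The pair $(\xi',\zeta')$ has the same law as $(\xi,\zeta)$. Let $\mathcal L'$ and $(\bar x',\bar e')$ be the corresponding function and saddle point. The saddle inequalities give

$$\mathcal L(\bar x,\bar e')\le\mathcal L(\bar x',\bar e),\qquad\mathcal L'(\bar x',\bar e)\le\mathcal L'(\bar x,\bar e').$$

Since $\mathcal L-\mathcal L'=\delta\langle h,e-x\rangle$, adding them gives $\langle h,\ \bar e-\bar e'+\bar x-\bar x'\rangle\ge0$. Equivalently,

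$$\delta|h|^2\le\big\langle h,\ \bar e-\bar e'+(\bar x+\delta\xi)-(\bar x'+\delta\xi')\big\rangle .$$

If $|\xi|,|\xi'|\le12$, then (18) and $h=Qh$ imply

$$\delta|h|\le67\big(|Q\bar e|+|Q\bar e'|\big).$$

The variable $n|h|^2/2$ is chi-squared with $m$ degrees of freedom, so $|h|^2\ge m/(2n)$ with probability at least $1/2$. By Markov's inequality, $|\xi|,|\xi'|\le12$ with probability at least $1-2/144$. As $\bar e$ and $\bar e'$ have the same law, we conclude that $\mathbb E|Q\bar e|^2\ge c\delta^2m/n$.

By (17), $\mathbb E(\mathsf P+\mathsf D)\ge c\delta^2/\alpha$. Finally, $\mathsf P+\mathsf D$ is a $2\delta$-Lipschitz function of $G$ in the Frobenius norm. Gaussian concentration gives the stated probability. ∎

## Appendix C. Proof of Theorem 3

Work on the event of Lemma 5. Let $A=K-P_T$, which is symmetric with $\|A\|\le1$. We use the following lemma, proved in Section C.1.

**Lemma 7.** *All eigenvalues of $A$ have absolute value at least $1/(1+\kappa)$. At most $800\alpha^2$ of them have absolute value below $\sigma=c\delta^2/\alpha^2$.*

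After $N$ iterations, the MINRES residual has norm at most $|p(A)K\widehat w|$ for every polynomial $p$ of degree at most $N$ with $p(0)=1$. Let $\theta_1,\dots,\theta_r$ be the eigenvalues of $A$ with absolute value below $\sigma$. Take

$$p(t)=q(t^2)\prod_{i=1}^r(1-t/\theta_i),$$

where $q$ is the Chebyshev polynomial of degree $m$ for the interval $[\sigma^2,1]$, normalized by $q(0)=1$. On that interval, $|q|\le2e^{-2\sigma m}$.

The polynomial $p$ vanishes at each $\theta_i$. At every other eigenvalue of $A$, it is bounded by $2e^{-2\sigma m}(2+\kappa)^r$. Since $\|A^{-1}\|\le1+\kappa$ and $|K\widehat w|\le|\widehat w|$, after $2m+r$ iterations we have

$$|x-x^*|\le2e^{-2\sigma m}(2+\kappa)^{r+1}|\widehat w|.$$

This is at most $\varepsilon|\widehat w|$ for some $m=O\big(\sigma^{-1}(\alpha^2\log\kappa+\log(1/\varepsilon))\big)$. ∎

### C.1 Proof of Lemma 7

Write a vector as $v=x+y$, with $x$ supported on $S$ and $y$ supported on $T$. The cross terms cancel in $\langle x-y,Av\rangle$, so

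$$|v|\,|Av|\ge\langle x-y,Av\rangle=x^\top Kx+y^\top(I-K)y. \tag{19}$$

Both $K$ and $I-K$ are at least $I/(1+\kappa)$. This proves the first claim.

For the second, let $s=\delta/(8\alpha)$. Since $\rho$ is within a factor two of $\lambda_k$, regularity at $k$ gives $\lambda_{k+\Delta}\ge\rho/8$ and $\lambda_{k-\Delta}\le8\rho$. We bound the two terms of (19) separately.

*The first term.* If $k+\Delta>n$, then $K\succeq cI$. Otherwise,

$$\begin{aligned}
x^\top Kx&=\min_w\big\{|x-w|^2+w^\top Hw/\rho\big\}\\
&\ge\min_w\big\{|x-w|^2+\tfrac18|U_{k+\Delta}^\top Bw|^2\big\}\ \ge\ c\,|U_{k+\Delta}^\top Bx|^2 .
\end{aligned}$$

By Lemma 5(ii) for $M^+_{S,\Delta}$, this is at least $cs^2|x|^2$ once $x$ satisfies at most $400\alpha^2$ linear constraints.

*The second term.* If $k\le\Delta$, then $I-K\succeq cI$. Otherwise write $B^{-\top}y=U_{k-\Delta}e+f$, with $f$ orthogonal to the columns of $U_{k-\Delta}$. As above,

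$$y^\top(I-K)y=\min_w\big\{|y-w|^2+\rho\,w^\top H^{-1}w\big\}\ge c|f|^2 .$$

Because $y$ vanishes on $S$, we have $M^-_{S,\Delta}\,e=-B_S^\top f$. By Lemma 5(ii), it follows that $s|e|\le2|f|$ once $y$ satisfies at most $400\alpha^2$ linear constraints. Then $|y|\le2(|e|+|f|)\le6|f|/s$, and so $y^\top(I-K)y\ge cs^2|y|^2$.

By (19), we have $|Av|\ge cs^2|v|$ on a subspace of codimension at most $800\alpha^2$. The min-max principle for singular values gives the second claim. ∎
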